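\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\ep}{{\mathbb E}}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\re}{{\mathbb R}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{A sharp conditional Entropy Power Inequality under arbitrary dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For random vectors with a joint density and finite entropies, but otherwise
arbitrary dependence, we bound the entropy power of the sum from below, using
conditional entropy powers and a correlation matrix of normal scores. Normal
vectors show that the bound is sharp. It strengthens the known conditional
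Entropy Power Inequality for log-supermodular densities, and extends that
inequality to positively quadrant dependent pairs of real variables.
\end{abstract}

Write $H(X)$ for the entropy, in nats, of a random vector $X$ in $\re^d$, and
$N(X)=e^{2H(X)/d}/(2\pi e)$ for its entropy power. The following inequality is
due to Shannon \cite{shannon} and Stam \cite{stam}.

\begin{theorem}\label{thm:epi}
If $X,Y$ are independent, and $X$, $Y$ and $X+Y$ have finite entropies, then
$$N(X+Y)\geq N(X)+N(Y).$$
\end{theorem}

Takano \cite{takano} extended this to certain weakly dependent variables.
Johnson \cite{johnson} showed that real variables satisfy the conditional
version
\begin{equation}\label{eq:cepi}
N(X+Y)\geq N(X|Y)+N(Y|X),
\end{equation}
provided that their score functions are nonnegatively correlated at every time
along a heat flow. Rioul \cite{rioul1} treated both results in a common
framework. The closest later work is that of Madiman, Melbourne and Roberto
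\cite{mmr1,mmr2}, who allow $n$ summands in $\re^d$, with an error term given
by an integral of Fisher informations along the Ornstein--Uhlenbeck flow.
Writing $X_{-i}=(X_j)_{j\neq i}$, they deduce that
\begin{equation}\label{eq:mmr}
N(X_1+\dots+X_n)\geq\sum_{i=1}^n N(X_i|X_{-i})
\end{equation}
when the joint density $p$ has finite variance and entropy and is
log-supermodular, meaning that $p(x)p(y)\leq p(x\wedge y)p(x\vee y)$. Aras and
Courtade \cite{aras} prove a sharp inequality of another kind, for the best
coupling of given marginals under an information constraint.

In Theorem \ref{thm:main} we assume only a joint density and finite entropies.
The dependence enters through finitely many correlations, computed from the
given law with no flow, and the bound is sharp for every positive definite
correlation matrix. For log-supermodular densities it is the sum of a series of
nonnegative terms, of which the right side of (\ref{eq:mmr}) is the first. For
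two real variables it gives
$$N(X+Y)\geq\frac{N(X|Y)+N(Y|X)+2r\sqrt{N(X|Y)N(Y|X)}}{1-r^2}$$
whenever the correlation $r$ of their normal scores is nonnegative. Hence
(\ref{eq:cepi}) holds for positively quadrant dependent pairs, and we show that
in this class the conditioning cannot be removed. For real summands which are
conditionally increasing in sequence, we also show that each term of
(\ref{eq:mmr}) need only be conditioned on the earlier summands.

The proof replaces score functions by the normal scores obtained from the
transformation of Rosenblatt \cite{rosenblatt} and Knothe \cite{knothe}. Rioul
\cite{rioul2} used this transformation, with a rotation of independent normals,
to prove Theorem \ref{thm:epi}. We instead transform the sum as well, and
compare normal scores in $L^2$, where independence is not needed.

Let $V$ take values in $\re^d$, and let $T$ be a random vector, possibly absent,
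such that $(V,T)$ has a density. We put $H(V|T)=-\ep\log p(V|T)$, called finite
when the logarithm is integrable, and $N(V|T)=e^{2H(V|T)/d}/(2\pi e)$. Mutual
information is denoted by $I$. Write $\phi,\Phi$ for the standard normal density
and distribution function, and $F_\ell$ for the conditional distribution
function of the coordinate $V_\ell$ given $T$ and
$V_{<\ell}=(V_1,\dots,V_{\ell-1})$. The \emph{normal score} $Z(V|T)$ is the
vector with coordinates
$$\Phi^{-1}\bigl(F_\ell(V_\ell\,|\,V_{<\ell},T)\bigr),\qquad 1\leq\ell\leq d.$$
Its $\ell$th coordinate is $N(0,1)$ and independent of $(V_{<\ell},T)$. Thus
every normal score is a unit vector for the inner product
$\ip{A}{B}=d^{-1}\ep(A\cdot B)$. For any measurable $b$, the definition gives
\begin{equation}\label{eq:shift}
Z(b(T)+V|T)=Z(V|T),\qquad Z(b(T)-V|T)=-Z(V|T).
\end{equation}

The first lemma is the integration by parts behind Talagrand's transportation
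inequality \cite{talagrand}, in a form which needs no smoothness.

\begin{lemma}\label{lem:parts}
Let the real variable $V$ have density $g$ and distribution function $G$, and
let $U=\Phi^{-1}(G(V))$. If $\theta$ is a nondecreasing real function on the
interval $J=\{0<G<1\}$, with $\ep\,\theta(V)^2<\infty$, then
$$\ep\,\theta(V)U\geq\ep\,\frac{\theta'(V)\phi(U)}{g(V)},$$
where $\theta'$ is the almost everywhere derivative.
\end{lemma}
\begin{proof}
We have $V\in J$ almost surely, and may take $\theta$ right continuous. For a
fixed $v_0\in J$,
$$\theta(V)-\theta(v_0)=\int_J\bigl(1_{\{v\leq V\}}-1_{\{v\leq v_0\}}\bigr)\,
d\theta(v).$$
The integrand does not change sign as $v$ varies, and
$U(\theta(V)-\theta(v_0))$ is integrable, so we may multiply by $U$ and use
Fubini's theorem. Since $\ep U=0$ and
$$\ep\,U1_{\{v\leq V\}}=\int_{G(v)}^1\Phi^{-1}(u)\,du=\phi(\Phi^{-1}(G(v))),$$
we obtain
$$\ep\,\theta(V)U=\int_J\phi(\Phi^{-1}(G(v)))\,d\theta(v)
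\geq\int_{J\cap\{g>0\}}\phi(\Phi^{-1}(G(v)))\,\theta'(v)\,dv.$$
The last integral is the required expectation.
\end{proof}

The next result takes the place of a Fisher information inequality. For $d=1$
it amounts to the dimensional Talagrand inequality of Bolley, Gentil and Guillin
\cite{bgg}, applied to the conditional laws of a normal score.

\begin{proposition}\label{prop:corr}
If $(V,S,T)$ has a density, $V$ takes values in $\re^d$ and $I(V;S|T)<\infty$,
then
$$\ip{Z(V|T)}{Z(V|S,T)}\geq e^{-I(V;S|T)/d}.$$
\end{proposition}
\begin{proof}
First let $d=1$, and write $Z=Z(V|T)$ and $U=Z(V|S,T)$. Let $f,F$ be the
conditional density and distribution function of $V$ given $T$, and $g,G$ those
given $(S,T)$. We apply Lemma \ref{lem:parts} conditionally on $(S,T)$, with
$\theta=\Phi^{-1}\circ F$.

For almost every value of $(S,T)$, the variable $\theta(V)=Z$ has a finite
conditional second moment. The monotone function $\theta$ is then finite on $J$,
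because $V$ has conditional mass on both sides of each point of $J$. Also
$\theta'=f/\phi(\theta)$ almost everywhere on $J$. Averaging the conclusion of
the lemma and using Jensen's inequality,
$$\ep ZU\geq\ep\,\frac{\phi(U)f(V)}{\phi(Z)g(V)}
\geq\exp\left(\frac{\ep Z^2-\ep U^2}{2}-\ep\log\frac{g(V)}{f(V)}\right)
=e^{-I(V;S|T)}.$$

For general $d$, apply this to $V_\ell$, with $(V_{<\ell},T)$ in place of $T$.
The inner product is then at least $d^{-1}\sum_\ell e^{-I_\ell}$, where
$I_\ell=I(V_\ell;S|V_{<\ell},T)$. The chain rule gives
$\sum_\ell I_\ell=I(V;S|T)$, and convexity of the exponential completes the
proof.
\end{proof}

From now on $X_1,\dots,X_n$, with $n\geq2$, take values in $\re^d$ and have a
joint density, and $W=X_1+\dots+X_n$. Define a vector $\sigma$ and a correlation
matrix $K$ by
$$\sigma_i=N(X_i|X_{-i})^{1/2},\qquad U_i=Z(X_i|X_{-i}),\qquad
K_{ij}=\ip{U_i}{U_j}.$$
When $n=2$ we also use the marginal normal scores, and put
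$$r=\ip{Z(X_1)}{Z(X_2)},\qquad
K'=\begin{pmatrix}1&-r\\-r&1\end{pmatrix}.$$
The main inequality holds whatever the signs of these correlations. It takes a
particularly simple form under either of two conditions.

\begin{condition}\label{cond:K}
$K_{ij}\leq0$ whenever $i\neq j$.
\end{condition}
\begin{condition}\label{cond:r}
$n=2$ and $r\geq0$.
\end{condition}

For a pair, each is a single numerical inequality. Johnson's hypothesis is a
continuum of inequalities. It involves the score functions $\rho_V=p_V'/p_V$ of
variables $X_t,Y_t$, formed by adding independent normals to $X,Y$, with
variances which increase with $t$ as specified in \cite{johnson}.

\begin{condition}[Johnson]\label{cond:johnson}
The variables $\rho_{X_t}(X_t)$ and $\rho_{Y_t}(Y_t)$ have nonnegative
covariance at each time $t$.
\end{condition}

\begin{theorem}[Sharp conditional Entropy Power Inequality]\label{thm:main}
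Let $X_1,\dots,X_n$ in $\re^d$ have a joint density, with $H(W)$ and each
$H(X_i|X_{-i})$ finite. Then
\begin{equation}\label{eq:main}
N(W)\,a^TKa\geq(a^T\sigma)^2\qquad\text{for all }a\in[0,\infty)^n.
\end{equation}
If $n=2$, the same holds with $K'$ in place of $K$. In particular:

(i) Under Condition \ref{cond:K}, the matrix $K$ is invertible and
\begin{equation}\label{eq:series}
N(W)\geq\sigma^TK^{-1}\sigma
=\sum_{i=1}^nN(X_i|X_{-i})+\sum_{m=1}^\infty\sigma^T(\id-K)^m\sigma,
\end{equation}
where every term is nonnegative.

(ii) Under Condition \ref{cond:r}, we have $r<1$ and
\begin{equation}\label{eq:pair}
N(X_1+X_2)\geq\frac{\sigma_1^2+\sigma_2^2+2r\sigma_1\sigma_2}{1-r^2}.
\end{equation}
If $(X_1,\dots,X_n,T)$ has a density, the theorem remains true with every
entropy and normal score conditioned additionally on $T$.
\end{theorem}
\begin{proof}
We suppress $T$, since Proposition \ref{prop:corr} allows it to be carried
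through each step.

Given $X_{-i}$, the sum $W$ is a translate of $X_i$. Hence $Z(W|X_{-i})=U_i$ by
(\ref{eq:shift}), and $I(W;X_{-i})=H(W)-H(X_i|X_{-i})$. Proposition
\ref{prop:corr} gives
$$\ip{Z(W)}{U_i}\geq e^{-I(W;X_{-i})/d}=\frac{\sigma_i}{\sqrt{N(W)}}.$$
Multiply by $a_i\geq0$ and sum. As $Z(W)$ is a unit vector, the Cauchy--Schwarz
inequality yields
$$\frac{a^T\sigma}{\sqrt{N(W)}}\leq\Bigl\langle Z(W),\sum_ia_iU_i\Bigr\rangle
\leq\sqrt{a^TKa},$$
which is (\ref{eq:main}).

For $n=2$ we can also condition on the sum. By (\ref{eq:shift}), the unit vector
$A=Z(X_1|W)$ equals $-Z(X_2|W)$. Proposition \ref{prop:corr} and the symmetry of
mutual information give
\begin{align*}
\ip{Z(X_1)}{A}&\geq e^{-I(W;X_1)/d}=\sigma_2/\sqrt{N(W)},\\
\ip{-Z(X_2)}{A}&\geq e^{-I(W;X_2)/d}=\sigma_1/\sqrt{N(W)}.
\end{align*}
Therefore
$$\frac{a^T\sigma}{\sqrt{N(W)}}\leq\ip{a_2Z(X_1)-a_1Z(X_2)}{A}
\leq\sqrt{a_1^2+a_2^2-2ra_1a_2}=\sqrt{a^TK'a}.$$

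Under Condition \ref{cond:K}, the matrix $M=\id-K$ has nonnegative entries. By
the Perron--Frobenius theorem its spectral radius $\mu$ is an eigenvalue, with
an eigenvector $a\geq0$. For this vector (\ref{eq:main}) shows that
$(1-\mu)|a|^2>0$. Thus $\mu<1$, and $K^{-1}=\sum_{m\geq0}M^m$ has nonnegative
entries. Taking $a=K^{-1}\sigma$ in (\ref{eq:main}) proves (i). The same
argument applied to $K'$ proves (ii).
\end{proof}

Both conditions follow from familiar forms of positive dependence. Real
variables $X,Y$ are \emph{positively quadrant dependent} (Lehmann
\cite{lehmann}) if
$$\pr(X\leq x,Y\leq y)\geq\pr(X\leq x)\pr(Y\leq y)\qquad\text{for all }x,y.$$
We use two standard facts about a log-supermodular density, for which see Karlin
and Rinott \cite{karlin}. Condition on some of the coordinates, at values where
their marginal density is positive and finite. First, the conditional
distribution function of any other coordinate is nonincreasing in those values.
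Second, the conditional law satisfies the FKG inequality: nondecreasing square
integrable functions of the other coordinates have nonnegative covariance. (By
truncation and monotone extension, the functions need only be monotone on a set
of full probability.) In particular, log-supermodular pairs of real variables
are positively quadrant dependent.

\begin{corollary}\label{cor:pos}
Make the assumptions of Theorem \ref{thm:main}.

(a) If the joint density is log-supermodular, then Condition \ref{cond:K} and
hence (\ref{eq:series}) hold.

(b) If $n=2$, $d=1$ and $X_1,X_2$ are positively quadrant dependent, then
Condition \ref{cond:r} and hence (\ref{eq:pair}) hold. Thus (\ref{eq:cepi})
holds, and is strict if $X_1,X_2$ are not independent.
\end{corollary}
\begin{proof}
(a) Fix $i\neq j$ and a coordinate $\ell$, and condition on
$T=(X_{j,<\ell},X_{-j})$. The remaining coordinates are
$X_{j\ell},\dots,X_{jd}$. By the first fact, $U_{i\ell}$ is a nonincreasing
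function of them on a set of full probability. The variable $U_{j\ell}$ is a
nondecreasing function of $X_{j\ell}$, with conditional mean zero. By the FKG
inequality $\ep(U_{i\ell}U_{j\ell}|T)\leq0$. Averaging over $T$ and $\ell$ gives
$K_{ij}\leq0$.

(b) Being nondecreasing functions of $X_1$ and $X_2$, the scores $Z_i=Z(X_i)$
are positively quadrant dependent. Hoeffding's identity (see \cite{lehmann})
gives
$$r=\iint\bigl(\pr(Z_1\leq u,Z_2\leq v)-\Phi(u)\Phi(v)\bigr)\,du\,dv\geq0.$$
If $r=0$ the continuous integrand vanishes, so $Z_1,Z_2$ are independent. Then
so are $X_1,X_2$, since $X_i$ is almost surely a function of $Z_i$.
\end{proof}

Iterating part (b) weakens the hypothesis of (\ref{eq:mmr}) for all $n$ and $d$.
Write $S_{i\ell}=X_{1\ell}+\dots+X_{i\ell}$. Let $T_{i\ell}$ consist of all the
coordinates $X_{jm}$ with $m<\ell$, together with the $X_{j\ell}$ with $j>i$.

\begin{corollary}\label{cor:many}
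Let $X_1,\dots,X_n$ in $\re^d$ have a joint density with finite variance and
finite entropy. Suppose that for $2\leq i\leq n$ and $1\leq\ell\leq d$, the
variables $S_{i-1,\ell}$ and $X_{i\ell}$ are positively quadrant dependent
conditionally on almost every value of $T_{i\ell}$. Then (\ref{eq:mmr}) holds.
\end{corollary}
\begin{proof}
Every surjective linear image of $(X_1,\dots,X_n)$ has finite entropy. Indeed
the variance bounds its entropy above, as well as that of a complementary image,
and subadditivity then bounds both below. So all the entropies that follow are
finite.

Put $\nu_{i\ell}=N(X_{i\ell}|X_{i,<\ell},X_{-i})$. Hoeffding's identity, applied
conditionally, shows that $Z(S_{i-1,\ell}|T_{i\ell})$ and
$Z(X_{i\ell}|T_{i\ell})$ have nonnegative correlation. Since
$(X_{i\ell},T_{i\ell})=T_{i-1,\ell}$, the conditional form of (\ref{eq:pair})
gives
$$N(S_{i\ell}|T_{i\ell})\geq
N(S_{i-1,\ell}|T_{i-1,\ell})+N(X_{i\ell}|S_{i-1,\ell},T_{i\ell}).$$
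Conditioning reduces entropy, so the last term is at least $\nu_{i\ell}$, and
likewise $N(S_{1\ell}|T_{1\ell})\geq\nu_{1\ell}$. Hence
$$N(W_\ell|W_{<\ell})\geq N(S_{n\ell}|T_{n\ell})\geq\sum_i\nu_{i\ell}.$$
By the chain rule and the superadditivity of the geometric mean,
\[
N(W)\geq\prod_\ell\Bigl(\sum_i\nu_{i\ell}\Bigr)^{1/d}
\geq\sum_i\prod_\ell\nu_{i\ell}^{1/d}=\sum_iN(X_i|X_{-i}).\qedhere
\]
\end{proof}

Log-supermodular densities meet the quadrant hypothesis of Corollary
\ref{cor:many}, by the FKG inequality for indicator functions.

We turn to sharpness. Part (a) below shows that (\ref{eq:main}) solves an
extremal problem exactly. To read part (b), note that for real variables with
finite entropies the right side of (\ref{eq:cepi}) is
$e^{-2I(X;Y)}(N(X)+N(Y))$. Under positive quadrant dependence, therefore,
Shannon's inequality can fail by an arbitrarily large factor, and
(\ref{eq:cepi}) gives the correct factor at every level of mutual information.

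\begin{proposition}\label{prop:sharp}
(a) Fix $d$, a positive definite $n\times n$ correlation matrix $K$, and
$s\in(0,\infty)^n$. Among the laws in Theorem \ref{thm:main} which have this
matrix $K$ and have $\sigma_i\geq s_i$ for all $i$,
$$\min N(W)=\max_{a\geq0,\,a\neq0}\frac{(a^Ts)^2}{a^TKa},$$
and a normal law attains the minimum. For $n=2$ the same holds with $K'$
prescribed instead of $K$. For $d=1$, every nondegenerate normal law satisfying
Condition \ref{cond:K} or \ref{cond:r} gives equality in (\ref{eq:series}) or
(\ref{eq:pair}) respectively.

(b) For any $\alpha,\beta,\gamma>0$ there is a sequence of positively quadrant
dependent real pairs, each with a bounded and compactly supported density, along
which
$$N(X)\to\alpha,\quad N(Y)\to\beta,\quad I(X;Y)\to\gamma,\quad
N(X+Y)\to e^{-2\gamma}(\alpha+\beta).$$
\end{proposition}
\begin{proof}
(a) Let $d=1$. For $u\in(0,\infty)^n$ and $D=\mathrm{diag}(u)$, consider the
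centred normal vector $X$ with inverse covariance matrix $P=D^{-1}KD^{-1}$.
Every nondegenerate centred normal law has this form for some $u$ and $K$. Here
$\sigma_i=u_i$ and $U_i=u_i(PX)_i$, so the $U_i$ have covariance matrix $DPD=K$.
Also $N(W)=\mathrm{Var}(W)=u^TK^{-1}u$, and $r=-K_{12}$ if $n=2$. This proves
the last assertion. Using $d$ independent copies of $X$ as coordinates gives the
same values of $\sigma$, $K$, $r$ and $N(W)$ in $\re^d$.

Theorem \ref{thm:main} shows that the stated maximum is a lower bound for
$N(W)$. Let $a$ maximise $2a^Ts-a^TKa$ over $a\geq0$, and put $u=Ka$. The first
order conditions are $u\geq s$ and $a^Tu=a^Ts$; in particular $a\neq0$. The
normal law built from $u$ is thus admissible, and has
$N(W)=a^TKa=(a^Ts)^2/a^TKa$.

(b) Let $X',Y'$ be independent centred normals with variances $\alpha,\beta$,
each conditioned to lie in $[-R,R]$. Let $\xi,\zeta$ be uniform on $[0,1]$. For
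$0<\epsilon\leq1/4$, let $L$ take the values $1,2,3$ with probabilities
$1-3\epsilon,\epsilon,2\epsilon$. Take all these variables independent, put
$\delta=e^{-\gamma/\epsilon}$, and define
$$(X,Y)=\begin{cases}
(X',\,Y')&\text{if }L=1,\\
(R+1+\xi,\;R+2-\xi+\delta\zeta)&\text{if }L=2,\\
(R+4+\xi,\;R+4+\zeta)&\text{if }L=3.
\end{cases}$$
Both $X$ and $Y$ lie in the $L$th of the intervals $(-\infty,R+1)$,
$[R+1,R+4)$ and $[R+4,\infty)$.

Write $u=\pr(X\leq x)$, $v=\pr(Y\leq y)$ and $C=\pr(X\leq x,Y\leq y)$. If $x,y$
lie in different intervals, then $C=\min(u,v)$. If both lie in the first, then
$C=uv/(1-3\epsilon)$. If both lie in the second, then
$C\geq1-3\epsilon\geq(1-2\epsilon)^2\geq uv$. If both lie in the third, then
$1-u-v+C=(1-u)(1-v)/(2\epsilon)$. In each case $C\geq uv$.

Each of $X$, $Y$, $(X,Y)$ and $X+Y$ determines $L$, so its entropy is the
discrete entropy of $L$ plus its conditional entropy given $L$. Given $L=2$,
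both $(X,Y)$ and $X+Y$ have entropy $\log\delta=-\gamma/\epsilon$, while $X$ and
$Y$ have entropies in $[0,\log2]$. The laws given $L=1$ and $L=3$ do not depend
on $\epsilon$. As $\epsilon\to0$, therefore,
\begin{gather*}
H(X)\to H(X'),\qquad H(Y)\to H(Y'),\qquad I(X;Y)\to\gamma,\\
H(X+Y)\to H(X'+Y')-\gamma.
\end{gather*}
As $R\to\infty$, we have $N(X')\to\alpha$ and $N(Y')\to\beta$. Moreover
$N(X'+Y')\to\alpha+\beta$, since it lies between $N(X')+N(Y')$ and
$\mathrm{Var}(X'+Y')$. A diagonal sequence has the required properties.
\end{proof}

The threshold $0$ in Condition \ref{cond:r} is also exact. For jointly normal
variables with unit variances and correlation $r\in(-1,0)$, the two sides of
(\ref{eq:cepi}) are $2(1+r)<2(1-r^2)$.

A stronger form of positive dependence does allow some of the conditioning to be
removed. Call real variables $X_1,\dots,X_n$ \emph{conditionally increasing in
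sequence} (compare \cite{barlow}) if, for each $j\geq2$, there is a set $E_j$ of
full probability for $X_{<j}=(X_1,\dots,X_{j-1})$ on which the conditional
distribution function $F_j(x|x_{<j})$ of $X_j$ is nonincreasing in $x_{<j}$, for
every $x$. Here vectors are ordered coordinatewise. By the first fact quoted
above, this covers every log-supermodular density on $\re^n$. So for $d=1$ the
next result has both a weaker hypothesis and a stronger conclusion than
(\ref{eq:mmr}).

\begin{theorem}\label{thm:seq}
Let the real variables $X_1,\dots,X_n$ have a joint density and be conditionally
increasing in sequence. If $H(W)$ and each $H(X_i|X_{<i})$ are finite, then
$$N(W)\geq N(X_1)+N(X_2|X_1)+\dots+N(X_n|X_1,\dots,X_{n-1}).$$
\end{theorem}
\begin{proof}
The scores $B_j=Z(X_j|X_{<j})$ are independent standard normals. Almost surely
$X_j=Q_j(B_j;X_{<j})$, where
$$Q_j(z;x_{<j})=\inf\{x:F_j(x|x_{<j})\geq\Phi(z)\}$$
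is nondecreasing in $x_{<j}\in E_j$.

Fix $i$ and condition on $(B_j)_{j\neq i}$. This fixes $X_{<i}$, and $X_i$ has
conditional density $g=p(\cdot|X_{<i})$ and normal score $B_i$. By induction on
$j>i$, each $X_j$ is a nondecreasing function of $X_i$ on a set of full
conditional probability. Extending these functions monotonically to the interval
$J$ of Lemma \ref{lem:parts}, we have $W=X_i+b(X_i)$ almost surely, with $b$
nondecreasing on $J$.

Let $f,F$ be the unconditional density and distribution function of $W$, and put
$\psi=\Phi^{-1}\circ F$ and $\theta(x)=\psi(x+b(x))$. Then $\theta$ is
nondecreasing and $\theta(X_i)=Z(W)$. As in Proposition \ref{prop:corr}, it
satisfies the hypotheses of Lemma \ref{lem:parts} for almost every value of the
conditioning variables. Almost surely $\theta$ is differentiable at $X_i$, and
$\psi$ is differentiable at $W$ with derivative $f(W)/\phi(Z(W))$. Since
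$\theta(x+h)\geq\psi(x+b(x)+h)$ for small $h>0$, we have
$\theta'(X_i)\geq\psi'(W)$ almost surely. The lemma, followed by averaging and
Jensen's inequality, gives
$$\ep\,Z(W)B_i\geq\ep\,\frac{\phi(B_i)f(W)}{\phi(Z(W))g(X_i)}
\geq e^{H(X_i|X_{<i})-H(W)}=\sqrt{\frac{N(X_i|X_{<i})}{N(W)}}.$$
The $B_i$ are orthonormal, so by Bessel's inequality the squares of the left
sides sum to at most $1$.
\end{proof}

The restriction to real variables is needed here. Let $X=(\xi_1,\xi_2)$ and
$\eta$ be independent standard normal vectors in $\re^2$, and let
$Y=(\xi_2,\xi_1)+\epsilon\eta$. The joint density is log-supermodular and
$N(X)=1$, yet $N(X+Y)\to0$ as $\epsilon\to0$.

Finally we return to Condition \ref{cond:johnson}, which does not follow from
positive quadrant dependence. Let $f$ be the equal mixture of the $N(2,1)$ and
$N(-2,1)$ densities. Let $A\geq0$ be a nonzero smooth function with compact
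support in a neighbourhood of $0$ on which $(\log f)''>0$. For small
$\epsilon>0$,
$$p(x,y)=f(x)\phi(y)+\epsilon A'(x)A'(y)$$
is a positive density with marginals $f$ and $\phi$. Its distribution function
exceeds the product of the marginal ones by $\epsilon A(x)A(y)\geq0$, so
Corollary \ref{cor:pos} applies. However
$$\ep\,\rho_X(X)\rho_Y(Y)
=-\epsilon\int A(x)(\log f)''(x)\,dx\int A(y)\,dy<0,$$
so Condition \ref{cond:johnson} fails at $t=0$, and by continuity for small $t$.

We do not claim that Condition \ref{cond:johnson} implies Condition \ref{cond:K}
or \ref{cond:r}, but the two methods combine. Johnson's proof shows that the
ratio
$$\frac{N(X_t|Y_t)+N(Y_t|X_t)}{N(X_t+Y_t)}$$
is nondecreasing for as long as his covariance is nonnegative, and then uses its
limit at infinity. By Theorem \ref{thm:main}, the ratio is already at most $1$
at any time $\tau$ at which $(X_\tau,Y_\tau)$ satisfies Condition \ref{cond:K}
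or \ref{cond:r}. In the setting of \cite{johnson}, it is therefore enough to
check Condition \ref{cond:johnson} for $t<\tau$.

\end{document}
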